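# LOCAL R-QUADRATIC CONVERGENCE OF A RANDOMIZED REGULARIZATION SCHEME FOR MPECS UNDER SECOND-ORDER GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a regularization scheme for mathematical programs with equilibrium constraints (MPECs) in which the parameter decreases quadratically. For each parameter value, the scheme tries one Newton step with a randomly chosen multiplier. If the step fails a computable test, a regularized problem is solved globally within a trust region. We assume Lipschitz second derivatives, a small initial parameter, and a starting point near a minimizer at which the larger of the objective error and the constraint violation grows quadratically with the distance to the solution set. No constraint qualification or strict complementarity is assumed, Lagrange multipliers need not exist, and the solution set may be singular. With probability one, the test fails only finitely often and the iterates converge R-quadratically. For analytic or semialgebraic data, the limit is a local minimizer. Sufficiently near an isolated point of the solution set, Newton steps alone suffice with high probability. The results extend to constraints given by smoothly stratified sets, including nonlinear semidefinite constraints.

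**Key words.** Complementarity Constraints, Degenerate Nonlinear Programming, Quadratic Growth, Critical Multipliers, Newton's Method

## 1. Introduction.

We study the mathematical program with equilibrium constraints

$$
\min_x\ f(x)\quad\text{subject to}\quad g(x)\ge 0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge 0. \tag{1.1}
$$

The functions $f,g,h,G,H$ map $\mathbb R^n$ to $\mathbb R,\mathbb R^p,\mathbb R^q,\mathbb R^m,\mathbb R^m$, respectively. Throughout, they have locally Lipschitz second derivatives. The case $m=0$ is ordinary nonlinear programming. The regularization of Scholtes [24] is

$$
\begin{array}{ll}
\text{Reg}(t):\quad \min_x\ f(x)\ \ \text{subject to} & g(x)\ge0,\quad h(x)=0,\quad G(x)\ge0,\quad H(x)\ge0,\\
& G_i(x)H_i(x)\le t,\quad i=1,\dots,m.
\end{array} \tag{1.2}
$$

Ralph and Wright [22] estimate the distance between solutions of (1.1) and (1.2), and close with two algorithmic questions. Can $t$ be driven to zero superlinearly, with a single step of sequential quadratic programming (SQP) type for each value? Can the linear independence constraint qualification (LICQ) be weakened to a Mangasarian–Fromovitz condition (MFCQ)?

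We give a local answer to both questions that needs no constraint qualification. For a feasible point $x^*$, put $f^*=f(x^*)$ and define

$$
r(x)=\max\{\|\min(g(x),0)\|_\infty,\ \|h(x)\|_\infty,\ \|\min(G(x),H(x))\|_\infty\},
$$

$$
S=\{x\mid r(x)=0,\ f(x)=f^*\}.
$$

Our hypothesis is that, for some $\sigma,R>0$,

$$
\max\{f(x)-f^*,\,r(x)\}\ \ge\ \sigma\operatorname{dist}(x,S)^2\qquad\text{whenever }\|x-x^*\|\le R. \tag{1.3}
$$

Section 2 shows that (1.3) follows from the weakest second-order sufficient condition in [22]. It also allows minimizers that are not strongly stationary, minimizers without Lagrange multipliers, and singular solution sets.

The main result is Theorem 4.1. Our scheme tries one Newton step for each $t$, and solves a localized version of Reg($t$) if the step is rejected. Almost surely, only finitely many steps are rejected and the iterates converge R-quadratically. A Newton step costs one evaluation of the functions and their first two derivatives, one singular value decomposition, and two positive definite linear solves. When $x^*$ is isolated in $S$ and the start is close enough, Theorem 4.2 shows that with high probability no step is rejected. Section 5 extends both results to other constraint sets.

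The results have the following limitations.

- The analysis is local.
- The Newton step is an SQP-type step for the nearly active constraints. It is not the standard SQP step for Reg($t$).
- As in [22, Theorem 3.2], the localized problems are solved globally. For nonisolated solutions we do not bound how many are needed.
- Theorem 4.1 places the limit in $S$ when the data are analytic or semialgebraic. For other data it gives a weaker stationarity property, unless regularized problems are also solved along an infinite, arbitrarily sparse sequence of iterations.

The proof has two ingredients. Section 3 shows that a direction nearly annihilated by the reduced Hessian of a *random* multiplier has small curvature for *every* multiplier. By (1.3), such a direction is nearly tangent to $S$, so the error that a Newton step cannot remove is harmless. Section 4 then carries out the analysis at the limit of the iterates, rather than at $x^*$. This removes the need for any uniform regularity along $S$.

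Fast local methods for MPECs include SQP under MPEC-LICQ [8], the elastic mode [3], the interior method of [21], and SQP with complementarity constraints in the subproblems [20]. These results concern isolated, strongly stationary solutions. Piecewise SQP [19] instead imposes regularity on the branches of the feasible set. The closest method to ours is that of Izmailov and Solodov [13]. It identifies the active constraints and applies Newton's method to the resulting equality-constrained problem, under MPEC-LICQ and a piecewise second-order condition.

For degenerate nonlinear programs, stabilized SQP [28, 14] and the LP-Newton method [5] require a noncritical multiplier or a primal-dual Lipschitz error bound. Such a bound can fail at every multiplier under (1.3); see Example 1. Under MFCQ and quadratic growth at an isolated solution, Anitescu obtains linear convergence with quadratic programming subproblems [1], and superlinear convergence with possibly nonconvex quadratically constrained subproblems [2]. Without constraints, quadratic growth forces the solution set to be a manifold, and Rebjock and Boumal [23] use this to establish fast convergence. We know of no earlier R-quadratic convergence result under (1.3).

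Several of our devices come from earlier work. Active sets are identified by thresholds as in [6]. Rank identification by singular values appears in [12], and reselection of the multiplier in [29]. Random null vectors are used to deflate isolated singular roots in [17]. The matrix argument in Section 3.1 goes back to Flanders [7], and Section 3.2 is in the spirit of spectral averaging [27].

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $A^+$ for the Moore–Penrose inverse of $A$.

## 2. Assumptions and Background.

We first relate (1.3) to familiar conditions, and then derive the properties of Reg($t$) that the algorithm uses.

### 2.1. Second-Order Growth.

DEFINITION 2.1. *The* second-order growth condition *(SOG) holds at a feasible point $x^*$ if (1.3) holds for some $\sigma,R>0$.*

If $x^*$ is isolated in $S$, this is the notion of an essential local minimizer of second order; see Gfrerer [9].

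Under SOG, every point of $S$ in the open ball of radius $R$ about $x^*$ is a local minimizer. Moreover, if $\|x-x^*\|\le R$ and $f(x)<f^*$, then $\operatorname{dist}(x,S)\le (r(x)/\sigma)^{1/2}$. Since $f$ is locally Lipschitz, there is a constant $C_f$ such that

$$
f(x)-f^*\ge -C_f\,r(x)^{1/2}\qquad\text{whenever }\|x-x^*\|\le R. \tag{2.1}
$$

A *branch* at $x^*$ is a nonlinear program, feasible at $x^*$, in which each complementarity condition is replaced either by $G_i=0\le H_i$ or by $H_i=0\le G_i$. A *critical direction* of a branch satisfies its linearized active constraints and $\nabla f(x^*)^Ts\le0$. The following implications are standard.

PROPOSITION 2.2. *Each of the following conditions implies SOG at a feasible point $x^*$.*

*(a) For every branch and every nonzero critical direction $s$ of that branch, some Fritz John multiplier of the branch gives a Lagrangian $L$ with $s^T\nabla^2L(x^*)s>0$. In this case $x^*$ is isolated in $S$.*

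*(b) For some $\sigma'>0$, all feasible $x$ near $x^*$ satisfy $f(x)-f^*\ge\sigma'\operatorname{dist}(x,S)^2$. In addition, the distance from any $x$ near $x^*$ to the feasible set is $O(r(x))$.*

*Proof.* (a) Suppose that $x_j\to x^*$, $x_j\neq x^*$, and $\max\{f(x_j)-f^*,r(x_j)\}=o(\|x_j-x^*\|^2)$. Along a subsequence, $(x_j-x^*)/\|x_j-x^*\|\to s$, and each $\min(G_i(x_j),H_i(x_j))$ is attained by the same function for all $j$. This choice defines a branch whose constraints are violated at $x_j$ by at most $r(x_j)$. Hence $s$ is critical for that branch. The corresponding Lagrangian satisfies
$$L(x_j)-L(x^*)\le o(\|x_j-x^*\|^2).$$
This contradicts $\nabla L(x^*)=0$ and $s^T\nabla^2L(x^*)s>0$.

(b) Let $y$ be a feasible point nearest to $x$. Then $\sigma'\operatorname{dist}(y,S)^2\le f(x)-f^*+O(r(x))$, while $\operatorname{dist}(x,S)^2\le2\operatorname{dist}(y,S)^2+O(r(x)^2)$. □

Strong stationarity together with the MPEC-SOSC of [22, Definition 2.7] implies (a). Indeed, a strong stationarity multiplier is a multiplier for every branch, and every unit critical direction of a branch belongs to the direction set of that definition.

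EXAMPLE 1. Let $\varphi(x)=x_1x_2-x_3^4$, and consider

$$
\min\ x_4\quad\text{subject to}\quad 0\le x_4-\varphi(x)\ \perp\ x_4+\varphi(x)\ge0 .
$$

At $x^*=0$ we have $r(x)=\big|x_4-|\varphi(x)|\big|$, and $S=\{x\mid x_4=0,\ x_1x_2=x_3^4\}$ is singular. The product $x_1x_2$ can be changed by any amount $a$ with a move of length at most $(2|a|)^{1/2}$. Thus $\operatorname{dist}(x,S)\le|x_4|+(2|\varphi(x)|)^{1/2}$. Both $|x_4|$ and $|\varphi(x)|$ are at most $3\max\{x_4,r(x)\}$, so SOG holds.

The stationary points are exactly the points of $S$. The distance from $(0,0,z,0)$ to $S$ has order $z^2$. However, the residual of the optimality conditions there is $O(|z|^3)$ for every multiplier of the origin. Hence no multiplier admits a Lipschitz error bound.

### 2.2. The Localized Regularized Problem.

Given $x$ and $t\in(0,1]$, consider

$$
\min_y\ f(y)+t^{1/8}\|y-x\|^2\quad\text{subject to}\quad y\text{ feasible for Reg}(t),\quad \|y-x\|\le R/2. \tag{2.2}
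$$

The proximal term prevents long moves along $S$. We make no attempt to optimize the exponents.

LEMMA 2.3. *Suppose that SOG holds. There is $M\ge1$ such that, whenever $\|x-x^*\|\le R/2$ and $t\in(0,1]$, problem (2.2) has a global solution, and every global solution $y$ satisfies*

$$
\operatorname{dist}(y,S)\le Mt^{1/16},\qquad \|y-x\|\le M\big(\operatorname{dist}(x,S)+t^{1/16}\big).
$$

*Proof.* Put $D=\operatorname{dist}(x,S)\le R/2$. The feasible set of (2.2) is compact and contains a point of $S$ nearest to $x$. Hence a solution exists, and

$$
f(y)-f^*+t^{1/8}\|y-x\|^2\le t^{1/8}D^2.
$$

Feasibility for Reg($t$) gives $r(y)\le t^{1/2}$. The first estimate now follows from (1.3). By (2.1), $\|y-x\|^2\le D^2+C_ft^{1/8}$, which gives the second. □

If $x^*$ is the only point of $S$ in the ball of (1.3), the proximal term is unnecessary. By (1.3), every global solution of Reg($t$) restricted to that ball is within $\sigma^{-1/2}t^{1/4}$ of $x^*$.

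## 3. Properties of Randomly Chosen Multipliers.

The second-order condition in [22] lets the multiplier depend on the direction, whereas a Newton step uses just one multiplier. This section shows that a random choice resolves the conflict.

### 3.1. Almost Every Multiplier Is Noncritical.

Consider a stationary point of a nonlinear program. Let $\Lambda\ne\emptyset$ be its multiplier set, $\mathcal C$ its polyhedral critical cone, and $Q(\lambda)$ the Hessian of the Lagrangian.

A multiplier $\lambda$ is *critical* if $-Q(\lambda)s$ is normal to $\mathcal C$ at $s$ for some nonzero $s\in\mathcal C$. Noncriticality is equivalent to a local primal-dual Lipschitz error bound for the optimality system [14, 15].

THEOREM 3.1. *Suppose that for each nonzero $s\in\mathcal C$ there is $\lambda\in\Lambda$ with $s^TQ(\lambda)s>0$. Then the critical multipliers lie in a proper algebraic subset of the affine hull of $\Lambda$.*

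*Proof.* For each face $F$ of $\mathcal C$, let $P_F$ be the orthogonal projector onto its span, and put $B_F(\lambda)=P_FQ(\lambda)P_F$. Outside a proper algebraic subset of the affine hull, each of these finitely many affine matrix functions has its maximal rank.

Suppose that a multiplier $\lambda$ outside this subset is critical, with direction $s$. Let $F$ be the face containing $s$ in its relative interior, and put $B=B_F(\lambda)$. Then $Bs=0$. Let the columns of $Y$ form a basis of the range of $B$. For $\lambda'\in\Lambda$, put $D=B_F(\lambda')-B$. Maximality of the rank gives

$$
0=\det\big([Y\ s]^T(B+\epsilon D)[Y\ s]\big)=\epsilon\det(Y^TBY)\,s^TDs+O(\epsilon^2).
$$

Thus $s^TQ(\lambda')s=0$ for every $\lambda'\in\Lambda$, a contradiction. □

Under the hypotheses of [22, Theorem 3.2], the proof given there verifies our assumption for Reg(0). Almost every multiplier of Reg(0) is therefore noncritical. Natural deterministic choices can nevertheless be critical, as the next example shows. It is of the type considered in [1].

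EXAMPLE 2. Minimize $x_3$ subject to the four constraints $x_3\ge\pm(x_1^2-x_2^2)$ and $x_3\ge\pm2x_1x_2$. At the origin, $\Lambda$ is the unit simplex and $\mathcal C=\{s\mid s_3=0\}$. The Hessian on $\mathcal C$ is

$$
2\begin{bmatrix}\lambda_1-\lambda_2&\lambda_3-\lambda_4\\ \lambda_3-\lambda_4&\lambda_2-\lambda_1\end{bmatrix}.
$$

Theorem 3.1 applies, although this matrix is never positive definite. For the multiplier of least norm, the matrix is zero.

### 3.2. A Quantitative Estimate.

For nonisolated solutions, the reduced Hessian may be singular for every multiplier. We therefore need an approximate form of the preceding argument, with constants that do not depend on the matrices.

LEMMA 3.2. *Let $B_0,\dots,B_\ell$ be real symmetric $n\times n$ matrices, and let $\eta>0$. Let $\xi$ be uniformly distributed on $[0,1]^{\ell+1}$, and put $B=\sum_j\xi_jB_j$. There is a random variable $\kappa\ge0$ with $\mathbb E\kappa\le8(\ell+1)n^3$ such that*

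$$
|a^TB_ja|\le\kappa\big(\eta^{-1}\|Ba\|^2+\eta\|a\|^2\big)\qquad\text{for all }a\in\mathbb R^n,\ j=0,\dots,\ell. \tag{3.1}
$$

*Proof.* The complex symmetric matrix $T(\xi)=\eta(B+\mathrm i\eta I)^{-1}$ has norm at most one, and

$$
\partial_jT=-\eta(B+\mathrm i\eta I)^{-1}B_j(B+\mathrm i\eta I)^{-1}.
$$

Put $\kappa=\sum_j\|\partial_jT\|$. The vector $y=(B+\mathrm i\eta I)a$ satisfies

$$
a^TB_ja=-\eta^{-1}y^T(\partial_jT)y,\qquad \|y\|^2=\|Ba\|^2+\eta^2\|a\|^2.
$$

This proves (3.1).

Now fix all coordinates of $\xi$ except $\xi_j$. By Cramer's rule, the real and imaginary parts of each entry of $T$ are quotients of real polynomials of degree at most $2n$ in $\xi_j$. Each takes values in $[-1,1]$ and, unless constant, takes each value at most $2n$ times. Its total variation is therefore at most $4n$. Summing over these $2n^2$ functions gives
$$\int_0^1\|\partial_jT\|\,d\xi_j\le8n^3.$$
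Integrate over the other coordinates and sum over $j$. □

## 4. The Scheme and Its Local Convergence.

### 4.1. The Algorithm and Main Results.

Fix $\omega\in(0,1)$, and define

$$
\Delta_k=k^{-3}\omega^{2^k},\qquad t_k=\Delta_k^{32},\qquad k\ge1.
$$

Note that

$$
\Delta_k^2\le8k^{-3}\Delta_{k+1},\qquad \Delta_{k+1}/\Delta_k\to0. \tag{4.1}
$$

The algorithm starts at an index $k_0$ from a point $x_{k_0}$. It also takes a prescribed set $\mathcal K$ of iterations at which regularization is forced. The main case is $\mathcal K=\emptyset$.

**Iteration $k$.** Write $x=x_k$, $\Delta=\Delta_k$, and $\theta=\Delta^{1/2}$.

1. *Active constraints.* Let $c:\mathbb R^n\to\mathbb R^\ell$ list all $h_i$, and all those $g_i,G_i,H_i$ whose value at $x$ is at most $\theta$.

2. *Rank.* Obtain $J$ from the Jacobian $c'(x)$ by replacing every singular value at most $\theta$ by zero. Put $P=I-J^+J$, and let $u_1,\dots,u_\ell$ be the columns of $I-JJ^+$.

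3. *Random multiplier.* Put $L_j=u_j^Tc$ for $j=1,\dots,\ell$. With $\lambda=(J^+)^T\nabla f(x)$, put
$$
L_0=\begin{cases}f-\lambda^Tc&\text{if }\|P\nabla f(x)\|\le\theta,\\ 0&\text{otherwise.}\end{cases}
$$
Draw $\xi$ uniformly from $[0,1]^{\ell+1}$, independently of all earlier choices. Set $L=\sum_j\xi_jL_j$ and $B=P\nabla^2L(x)P$.

4. *Newton step.* Compute $d=d_1+d_2$, where
$$
d_1=-J^+c(x),\qquad d_2=-(B^2+\Delta^2I)^{-1}B\big(\nabla L(x)+\nabla^2L(x)d_1\big).
$$

5. *Test.* Put $\chi=\nabla f(x)^TP(I+k^6B^2)^{-1}P\nabla f(x)$, and check whether
$$
\|d\|\le\Delta,\qquad r(x)\le\Delta,\qquad \chi\le k^{-1/4}. \tag{4.2}
$$

6. *Update.* If (4.2) holds and $k\notin\mathcal K$, set $x_{k+1}=x+d$. Otherwise take a *regularization step*: let $x_{k+1}$ be a global solution of (2.2) with $t=t_{k+1}$.

By Lemma 2.3, a regularization step from a point with $\|x_k-x^*\|\le R/2$ satisfies

$$
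\operatorname{dist}(x_{k+1},S)\le M\Delta_{k+1}^2,\qquad \|x_{k+1}-x_k\|\le M\big(\operatorname{dist}(x_k,S)+\Delta_{k+1}^2\big). \tag{4.3}
$$

We use nothing else about this step, so any procedure that guarantees (4.3) may replace (2.2).

The last condition in (4.2) tests a form of stationarity that does not require multipliers. At a feasible point $x$, let $c$ list the components of $g,h,G,H$ that vanish there, and define

$$
\mathcal N(x)=\{v\in\ker c'(x)\mid \nabla^2(u^Tc)(x)v\in\operatorname{range}c'(x)^T\ \text{ for all }u\in\ker c'(x)^T\}.
$$

We call $x$ *pseudo-stationary* if $\nabla f(x)\perp\mathcal N(x)$. Under MPEC-LICQ, this is the Lagrange condition for the active constraints, without sign restrictions.

THEOREM 4.1. *Suppose that SOG holds at $x^*$. There are $\delta>0$ and $\bar k$ such that, if $k_0\ge\bar k$ and $\|x_{k_0}-x^*\|\le\delta$, the algorithm is well defined and the following statements hold with probability one.*

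*(a) The test (4.2) fails for only finitely many $k$. In particular, if $\mathcal K=\emptyset$, only finitely many regularized problems are solved.*

*(b) The iterates converge to a feasible point $\bar x$, and $\|x_k-\bar x\|=O(\omega^{2^k})$.*

*(c) If the problem functions are analytic or semialgebraic, or if $\mathcal K$ is infinite, then $\bar x$ belongs to $S$ and is a local minimizer. In all cases, $\bar x$ belongs to $S$ or is pseudo-stationary.*

THEOREM 4.2. *Suppose that SOG holds at $x^*$, that $x^*$ is isolated in $S$, and that $\mathcal K=\emptyset$. Put $N=p+q+2m$. If $k_0$ is sufficiently large and $\|x_{k_0}-x^*\|\le k_0^{-1/5}\Delta_{k_0}$, then with probability at least*

$$
1-\frac{8(N+1)n^3}{k_0-1},
$$

*every Newton step is accepted and $\|x_k-x^*\|\le\Delta_k$ for all $k\ge k_0$.*

By the remark after Lemma 2.3, one localized solution of Reg($t_{k_0}$) supplies a starting point for Theorem 4.2.

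The isolation assumption in Theorem 4.2 cannot be dropped. In Example 1, the point $(0,0,3\Delta_{k_0},0)$ is within $O(\Delta_{k_0}^2)$ of $S$. By symmetry, Newton steps from it keep the first two coordinates equal to zero. Accepted steps have total length below $2\Delta_{k_0}$, so they cannot reach $S$. Starting instead from $(0,0,k_0^{-1/5}\Delta_{k_0},0)$ leads to the same obstruction one iteration later, because the first step has length $o(\Delta_{k_0}^2)$.

### 4.2. Analysis of One Step.

Put $B_j=P\nabla^2L_j(x)P$, so that $B=\sum_j\xi_jB_j$. Call iteration $k$ *good* if

$$
|a^TB_ja|\le k^5\|Ba\|^2+k^{-1}\|a\|^2\qquad\text{for all }a\in\mathbb R^n\text{ and all }j. \tag{4.4}
$$

The matrices $B_j$ are determined before $\xi$ is drawn. Lemma 3.2 with $\eta=k^{-3}$, together with Markov's inequality, gives

$$
\Pr(\text{iteration }k\text{ is not good})\le8(N+1)n^3k^{-2}. \tag{4.5}
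$$

The estimates in the rest of this subsection are deterministic. They may therefore be applied at a reference point that depends on later random choices.

Fix a feasible point $\bar x$, and let $c$ list the constraint functions that vanish there. Then

$$
c(\bar x)=0,\qquad r(z)\le\|c(z)\|\quad\text{for all }z\text{ near }\bar x. \tag{4.6}
$$

Let $\bar J,\bar P,\bar u_j,\bar\lambda,\bar L_j,\bar B_j$ be the objects defined above at $\bar x$, with $\theta=0$. Thus $\bar J=c'(\bar x)$. Call $\bar x$ *normal* if $\bar P\nabla f(\bar x)=0$. Whether or not $\bar x$ is normal, $\nabla\bar L_j(\bar x)=0$ for all $j$.

Suppose now that $e=x-\bar x$ satisfies $\|e\|\le C_0\Delta_k$, where $C_0$ is fixed. Constraint values and singular values that vanish at $\bar x$ are $O(\|e\|)=o(\theta)$ at $x$. The others stay bounded away from zero. For large $k$, Step 1 therefore selects $c$, and $J$ has the same rank as $\bar J$, with $J-\bar J=O(\|e\|)$.

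The pseudoinverse is locally Lipschitz on matrices of fixed rank [26]. It follows that Step 3 takes its first alternative exactly when $\bar x$ is normal, and that

$$
J^+-\bar J^+,\quad P-\bar P,\quad u_j-\bar u_j,\quad \lambda-\bar\lambda,\quad B_j-\bar B_j\quad\text{are all }O(\|e\|). \tag{4.7}
$$

The next lemma converts small curvature into proximity to $S$.

LEMMA 4.3. *Suppose that SOG holds, and let $\bar x\in S$ satisfy $\|\bar x-x^*\|<R$. There are $C,\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $\epsilon^{1/2}\le\gamma\le1$, and if $v\in\ker\bar J$ satisfies*

$$
\|v\|\le\epsilon,\qquad |v^T\bar B_jv|\le\gamma^2\epsilon^2\quad\text{for all }j,
$$

*then*

$$
|\nabla f(\bar x)^Tv|\le C\gamma\epsilon,\qquad \operatorname{dist}(\bar x+v,S)\le C\gamma^{1/2}\epsilon. \tag{4.8}
$$

*Proof.* For $v\in\ker\bar J$, define

$$
z(v)=\bar x+v-\tfrac12\bar J^+c''(\bar x)[v,v].
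$$

Taylor's theorem gives $c(z(v))=\tfrac12(I-\bar J\bar J^+)c''(\bar x)[v,v]+O(\|v\|^3)$. In components,

$$
c_j(z(v))=\tfrac12v^T\bar B_jv+O(\|v\|^3),\qquad j=1,\dots,\ell. \tag{4.9}
$$

Under the hypotheses, (4.6) yields $r(z(\pm v))\le\|c(z(\pm v))\|=O(\gamma^2\epsilon^2)$. By (2.1),

$$
\pm\nabla f(\bar x)^Tv+O(\epsilon^2)=f(z(\pm v))-f^*\ge-O(\gamma\epsilon).
$$

This proves the first estimate in (4.8), say with constant $C_1$.

Suppose that $\bar x$ is normal. Then $f=\bar L_0+\bar\lambda^Tc$, and so

$$
f(z(v))-f^*=\tfrac12v^T\bar B_0v+O(\epsilon^3)+\bar\lambda^Tc(z(v))=O(\gamma^2\epsilon^2).
$$

Now (1.3) gives $\operatorname{dist}(z(v),S)=O(\gamma\epsilon)$. Since $z(v)=\bar x+v+O(\epsilon^2)$, the second estimate follows.

If $\bar x$ is not normal, fix $w\in\ker\bar J$ with $\nabla f(\bar x)^Tw=-1$. Put $v'=v+(C_1+1)\gamma\epsilon w$. For sufficiently small $\epsilon_0$,

$$
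f(z(v'))-f^*\le-\gamma\epsilon+O(\epsilon^2)\le0.
$$

Also $v'^T\bar B_jv'=O(\gamma\epsilon^2)$, so (4.6) and (4.9) give $r(z(v'))=O(\gamma\epsilon^2)$. By (1.3), $\operatorname{dist}(z(v'),S)=O(\gamma^{1/2}\epsilon)$. The result follows because $z(v')=\bar x+v+O(\gamma\epsilon)$. □

LEMMA 4.4. *Let $\bar x$ be as in Lemma 4.3, and fix $C_0>0$. There is $C$ such that, for all sufficiently large $k$, every good iteration from a point $x$ with $\|x-\bar x\|\le C_0\Delta_k$ satisfies*

$$
\|d\|\le C\|x-\bar x\|,\qquad \chi\le Ck^{-1/2}, \tag{4.10}
$$

$$
\operatorname{dist}(x+d,S)\le Ck^{-1/4}\big(\Delta_{k+1}+\|x+d-\bar x\|\big). \tag{4.11}
$$

*Proof.* Write $e=x-\bar x$ and $\Delta=\Delta_k$. All estimates below are uniform in $\xi$. Since $c(x)=Je+O(\|e\|^2)$, we have

$$
e+d_1=Pe+O(\|e\|^2). \tag{4.12}
$$

For $j\ge1$, $\nabla L_j(\bar x)=\bar J^T(u_j-\bar u_j)$. Similarly, $\nabla L_0(\bar x)$ equals either $\bar J^T(\bar\lambda-\lambda)$ or zero. Thus $\nabla L(\bar x)$ lies in the range of $\bar J^T$ and has norm $O(\|e\|)$. Consequently,

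$$
P\nabla L(\bar x)=(P-\bar P)\nabla L(\bar x)=O(\|e\|^2).
$$

Taylor's theorem and (4.12) now give

$$
P\big(\nabla L(x)+\nabla^2L(x)d_1\big)=Be+\zeta,\qquad \zeta=O(\|e\|^2).
$$

Since $BP=B$, we have $d_2=-(B^2+\Delta^2I)^{-1}B(Be+\zeta)$. By the spectral theorem,

$$
\|d_2\|\le\|e\|+\|\zeta\|/(2\Delta)=O(\|e\|).
$$

Together with (4.12), this proves the first estimate in (4.10).

Next, put $a=Pe+d_2$. This vector lies in the range of $P$ and has norm $O(\Delta)$. Moreover,

$$
Ba=\Delta^2(B^2+\Delta^2I)^{-1}Be-B^2(B^2+\Delta^2I)^{-1}\zeta=O(\Delta^2).
$$

Let $v=\bar Pa$. By (4.7) and (4.12),

$$
x+d-\bar x=a+O(\Delta^2)=v+O(\Delta^2). \tag{4.13}
$$

Put $\epsilon=\Delta_{k+1}+\|x+d-\bar x\|$, so that $\epsilon=O(\Delta)$. By (4.1), $\Delta^2\le8k^{-3}\Delta_{k+1}\le8k^{-3}\epsilon$. In particular, $\|v\|\le\|a\|\le\epsilon$ for large $k$. From (4.4) and (4.7),

$$
|v^T\bar B_jv|=|a^T\bar B_ja|\le k^5\,O(\Delta^4)+k^{-1}\epsilon^2+O(\Delta\epsilon^2)=O(k^{-1}\epsilon^2).
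$$

Lemma 4.3 applies with $\gamma$ equal to a constant multiple of $k^{-1/2}$. It gives $\operatorname{dist}(\bar x+v,S)=O(k^{-1/4}\epsilon)$, and (4.11) follows from (4.13).

Finally, put $b=(I+k^6B^2)^{-1}P\nabla f(x)$. Then $\|b\|=O(1)$ and $\|Bb\|=O(k^{-3})$. By (4.4) and (4.7), $|b^T\bar B_jb|=O(k^{-1})$. Apply Lemma 4.3 to $\Delta\bar Pb$, taking $\epsilon$ and $\gamma$ to be constant multiples of $\Delta$ and $k^{-1/2}$, respectively. We obtain $\nabla f(\bar x)^T\bar Pb=O(k^{-1/2})$. Hence

$$
\chi=\nabla f(x)^TPb=\nabla f(\bar x)^T\bar Pb+O(\Delta)=O(k^{-1/2}).\qquad\square
$$

### 4.3. Proofs of the Main Results.

*Proof of Theorem 4.1.* Write $D_k=\operatorname{dist}(x_k,S)$. Choose $\bar k$ so that $\Delta_{k+1}\le\Delta_k/4$ and $M\Delta_{k+1}^2\le\Delta_k$ for $k\ge\bar k$.

We first show that the iterates converge for all random choices. An accepted Newton step has length at most $\Delta_k$, and so increases $D_k$ by at most $\Delta_k$. A regularization step satisfies (4.3), provided that $\|x_k-x^*\|\le R/2$. In either case,

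$$
\|x_{k+1}-x_k\|+MD_{k+1}\le MD_k+2M\Delta_k. \tag{4.14}
$$

Choose $\delta$ small and $\bar k$ large enough that

$$
\delta+M(\delta+3\Delta_{\bar k})\le R/2. \tag{4.15}
$$

Summing (4.14) and using induction shows that all iterates are defined, and that their distance from $x^*$ is at most the left side of (4.15). The same summation shows that the sequence has finite length. Its limit $\bar x$ satisfies

$$
\|x_k-\bar x\|\le M(D_k+3\Delta_k)\qquad\text{for all }k\ge k_0. \tag{4.16}
$$

By (4.5) and the Borel–Cantelli lemma, almost surely all sufficiently late iterations are good. Fix a realization with this property. We consider two cases.

*Case 1: There are infinitely many regularization steps.* By (4.3), $\liminf D_k=0$, so $\bar x\in S$. We apply Lemma 4.4 at $\bar x$ with $C_0=4M$, and claim that

$$
D_k\le k^{-1/5}\Delta_k\qquad\text{for all sufficiently large }k. \tag{4.17}
$$

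By (4.3), this inequality holds after every sufficiently late regularization step. It remains to show that it is preserved by a late Newton step.

Suppose that it holds at $k$ and that $x_{k+1}=x_k+d$. By (4.16), $\|x_k-\bar x\|\le4M\Delta_k$, so Lemma 4.4 applies. Combining (4.11) with (4.16) at index $k+1$ gives

$$
D_{k+1}\le CMk^{-1/4}\big(4\Delta_{k+1}+D_{k+1}\big).
$$

For large $k$ we have $CMk^{-1/4}\le1/2$, and therefore

$$
D_{k+1}\le8CMk^{-1/4}\Delta_{k+1}\le(k+1)^{-1/5}\Delta_{k+1}.
$$

This proves (4.17). By (4.16), $\|x_k-\bar x\|\le4M\Delta_k$ for all large $k$. Thus (b) and (c) hold.

Now let $k$ run through the indices of the regularization steps. By (4.1), (4.3), and (4.17),

$$
\|x_k-\bar x\|\le M(D_k+\Delta_{k+1}^2)+4M\Delta_{k+1}=o(\Delta_k).
$$

Since $r$ is locally Lipschitz, $r(x_k)=o(\Delta_k)$. By (4.10), the trial step has length $o(\Delta_k)$, and $\chi=o(k^{-1/4})$. Hence (4.2) holds at all sufficiently late regularization steps. It holds at Newton steps by definition, which proves (a). In particular, this case can occur only if $\mathcal K$ is infinite.

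*Case 2: There are finitely many regularization steps.* Then $\mathcal K$ is finite and (a) is immediate. For large $k$, (4.2) gives $\|x_k-\bar x\|\le2\Delta_k$ and $r(x_k)\le\Delta_k$. This proves (b).

We show that $\bar x$ is pseudo-stationary. This is clear if $\bar x$ is normal. Otherwise $\bar B_0=0$, and every $v\in\mathcal N(\bar x)$ satisfies $\bar B_jv=0$ for all $j$. Estimate (4.7) requires only feasibility of $\bar x$, so $Bv=O(\Delta_k)$ at iteration $k$. By the Cauchy–Schwarz inequality and (4.2),

$$
\big(v^TP\nabla f(x_k)\big)^2\le\chi\,\big(\|v\|^2+k^6\|Bv\|^2\big)\longrightarrow0.
$$

Thus $v^T\nabla f(\bar x)=0$.

For analytic or semialgebraic data, Lemma A.1 provides a neighborhood of $x^*$ in which every pseudo-stationary point belongs to $S$. We choose $\delta$ and $\bar k$ so that the bound on the left of (4.15) keeps $\bar x$ in this neighborhood. This completes the proof of (c). □

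*Proof of Theorem 4.2.* By (4.5), all iterations are good with at least the stated probability. Assume that they are, and apply Lemma 4.4 with $\bar x=x^*$ and $C_0=1$.

Suppose that $\|x_k-x^*\|\le k^{-1/5}\Delta_k$. If $k_0$ is large, then (4.10) and the Lipschitz continuity of $r$ show that the step is accepted. Since $x^*$ is isolated in $S$, we have $\operatorname{dist}(x_{k+1},S)=\|x_{k+1}-x^*\|$. Therefore (4.11) gives

$$
\|x_{k+1}-x^*\|\le2Ck^{-1/4}\Delta_{k+1}\le(k+1)^{-1/5}\Delta_{k+1}.
$$

The result follows by induction. □

## 5. Other Constraint Sets.

The analysis in Section 4 never uses the signs of multipliers. This allows an extension to

$$
\min_x\ f(x)\quad\text{subject to}\quad F(x)\in K, \tag{5.1}
$$

where $f$ and $F:\mathbb R^n\to\mathbb R^N$ have locally Lipschitz second derivatives.

We assume that $K$ is closed and *smoothly stratified*. By this we mean that $K$ is a finite disjoint union of embedded $C^\infty$ manifolds, called strata, and that for each stratum $\mathcal M$ the set $\operatorname{cl}\mathcal M\setminus\mathcal M$ lies in strata of lower dimension. Every closed semialgebraic set has such a decomposition, with semialgebraic strata [4]. Examples are the second-order cone, the positive semidefinite cone, and sets of matrices of bounded rank. For the last two, the strata are determined by rank.

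For (5.1), put $r(x)=\operatorname{dist}(F(x),K)$, and take the constraint of Reg($t$) to be $r(x)\le t^{1/2}$. Replace Step 1 by the following rule. Among the strata within distance $\theta$ of $F(x)$, choose a stratum $\mathcal M$ of least dimension, and set

$$
c(z)=F(z)-\pi_{\mathcal M}(F(z)), \tag{5.2}
$$

where $\pi_{\mathcal M}$ is the nearest-point projection. If there is no such stratum, or if $\pi_{\mathcal M}$ is not defined and smooth near $F(x)$, count the test as failed. Define pseudo-stationarity using (5.2) for the stratum that contains $F(x)$.

THEOREM 5.1. *With these changes, Theorems 4.1 and 4.2 hold for (5.1), where $N$ is the dimension of the space containing $K$. For the assertion about analytic or semialgebraic functions in Theorem 4.1(c), assume also that the strata are semialgebraic.*

*Proof.* The residual is locally Lipschitz, and the proofs of (2.1) and Lemma 2.3 are unchanged. Section 4 uses only three further facts at a feasible point $\bar x$: the smoothness of $c$, property (4.6), and the selection of $c$ in Step 1 when $\|x-\bar x\|=O(\Delta_k)$ and $k$ is large.

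Let $\bar{\mathcal M}$ be the stratum containing $F(\bar x)$. Its projection is smooth near $F(\bar x)$ [16]. Hence (5.2) has locally Lipschitz second derivatives near $\bar x$, and it satisfies (4.6) because $\bar{\mathcal M}\subset K$.

Every other stratum either has higher dimension than $\bar{\mathcal M}$ or lies at a positive distance from $F(\bar x)$. Since $\operatorname{dist}(F(x),\bar{\mathcal M})=O(\Delta_k)=o(\theta)$, the rule selects $\bar{\mathcal M}$ for large $k$.

An iteration at which no step can be formed is declared good, so that (4.5) still holds. Finally, the proof of Lemma A.1 applies with strata in place of active sets. □

Proposition 2.2(b) also holds for (5.1). In nonlinear semidefinite programming, for example, SOG therefore follows from quadratic growth on the feasible set and a Lipschitz error bound for the constraints. Neither strict complementarity nor constraint nondegeneracy is needed.

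## 6. Conclusions.

Under second-order growth, the regularization parameter of an MPEC can be decreased quadratically, and almost surely all but finitely many of its values require just one Newton step. The degeneracy of the constraints is handled by drawing the multiplier at random. The same argument applies to nonlinear programs and to smoothly stratified constraints.

Our parameter choices serve the asymptotic analysis, and we have not tested them numerically. It would be useful to choose $\Delta_k$ adaptively, to bound the number of regularization steps for nonisolated solutions, and to combine the method with a globally convergent algorithm that uses only local solutions of Reg($t$).

## Appendix A. Values at Pseudo-Stationary Points.

We use the curve selection lemma in the following form [25]. If $x^*$ is in the closure of a set $X$ definable in the o-minimal structure $\mathbb R_{\rm an}$, then there is a $C^1$ curve $x:(0,1)\to X$ with $x(s)\to x^*$ as $s\downarrow0$. Semialgebraic functions, and restrictions of analytic functions to compact balls, are definable in this structure. The lemma goes back to [18, 11], and its use for critical values is classical; see also [10].

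LEMMA A.1. *Suppose that the problem functions are analytic or semialgebraic, and that $x^*$ is feasible. Then every pseudo-stationary point sufficiently near $x^*$ has objective value $f^*$.*

*Proof.* Suppose not. There are finitely many possible active sets and ranks. We can therefore fix one active set, with constraint map $c$, and one value of $\operatorname{rank}c'$, such that $x^*$ is in the closure of the following set $X$: the pseudo-stationary points in a fixed ball that have this active set and rank, and satisfy $f\ne f^*$. This set is definable. Let $x(s)$ be a curve given by the curve selection lemma.

Since $c(x(s))=0$, we have $\dot x(s)\in\ker c'(x(s))$. The rank is constant along the curve, so the orthogonal projector $U(s)$ onto $\ker c'(x(s))^T$ is continuously differentiable. Fix $s_0$ and $u\in\ker c'(x(s_0))^T$. Differentiating $c'(x(s))^TU(s)u=0$ at $s_0$ gives

$$
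\nabla^2(u^Tc)(x(s_0))\,\dot x(s_0)=-c'(x(s_0))^T\dot U(s_0)u.
$$

Hence $\dot x(s_0)\in\mathcal N(x(s_0))$. By pseudo-stationarity, $f(x(s))$ has zero derivative on $(0,1)$. It therefore equals $f^*$, which contradicts the definition of $X$. □

## REFERENCES

[1] M. Anitescu (2000). Degenerate nonlinear programming with a quadratic growth condition, *SIAM Journal on Optimization*, **10**, 1116–1135.

[2] M. Anitescu (2002). A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming, *SIAM Journal on Optimization*, **12**, 949–978.

[3] M. Anitescu (2005). On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints, *SIAM Journal on Optimization*, **15**, 1203–1236.

[4] J. Bochnak, M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*, Springer.

[5] F. Facchinei, A. Fischer, and M. Herrich (2014). An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions, *Mathematical Programming*, **146**, 1–36.

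[6] F. Facchinei, A. Fischer, and C. Kanzow (1998). On the accurate identification of active constraints, *SIAM Journal on Optimization*, **9**, 14–32.

[7] H. Flanders (1962). On spaces of linear transformations with bounded rank, *Journal of the London Mathematical Society*, **37**, 10–16.

[8] R. Fletcher, S. Leyffer, D. Ralph, and S. Scholtes (2006). Local convergence of SQP methods for mathematical programs with equilibrium constraints, *SIAM Journal on Optimization*, **17**, 259–286.

[9] H. Gfrerer (2014). Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints, *SIAM Journal on Optimization*, **24**, 898–931.

[10] H.-V. Hà and T.-S. Phạm (2017). *Genericity in Polynomial Optimization*, World Scientific.

[11] H. Hironaka (1973). Subanalytic sets, in *Number Theory, Algebraic Geometry and Commutative Algebra*, Kinokuniya, 453–493.

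[12] A. F. Izmailov and M. V. Solodov (2004). Newton-type methods for optimization problems without constraint qualifications, *SIAM Journal on Optimization*, **15**, 210–228.

[13] A. F. Izmailov and M. V. Solodov (2008). An active-set Newton method for mathematical programs with complementarity constraints, *SIAM Journal on Optimization*, **19**, 1003–1027.

[14] A. F. Izmailov and M. V. Solodov (2012). Stabilized SQP revisited, *Mathematical Programming*, **133**, 93–120.

[15] A. F. Izmailov and M. V. Solodov (2014). *Newton-Type Methods for Optimization and Variational Problems*, Springer.

[16] A. S. Lewis and J. Malick (2008). Alternating projections on manifolds, *Mathematics of Operations Research*, **33**, 216–234.

[17] A. Leykin, J. Verschelde, and A. Zhao (2006). Newton's method with deflation for isolated singularities of polynomial systems, *Theoretical Computer Science*, **359**, 111–122.

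[18] S. Łojasiewicz (1965). *Ensembles semi-analytiques*, lecture notes, Institut des Hautes Études Scientifiques.

[19] Z.-Q. Luo, J.-S. Pang, and D. Ralph (1996). *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press.

[20] A. Nurkanović (2026). Local convergence results for sequential quadratic programming with complementarity constraints, arXiv:2604.18192.

[21] A. U. Raghunathan and L. T. Biegler (2005). An interior point method for mathematical programs with complementarity constraints (MPCCs), *SIAM Journal on Optimization*, **15**, 720–750.

[22] D. Ralph and S. J. Wright (2004). Some properties of regularization and penalization schemes for MPECs, *Optimization Methods and Software*, **19**, 527–556.

[23] Q. Rebjock and N. Boumal (2024). Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, *Mathematical Programming*, published online.

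[24] S. Scholtes (2001). Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM Journal on Optimization*, **11**, 918–936.

[25] L. van den Dries and C. Miller (1996). Geometric categories and o-minimal structures, *Duke Mathematical Journal*, **84**, 497–540.

[26] P.-Å. Wedin (1973). Perturbation theory for pseudo-inverses, *BIT*, **13**, 217–232.

[27] F. Wegner (1981). Bounds on the density of states in disordered systems, *Zeitschrift für Physik B*, **44**, 9–15.

[28] S. J. Wright (1998). Superlinear convergence of a stabilized SQP method to a degenerate solution, *Computational Optimization and Applications*, **11**, 253–275.

[29] S. J. Wright (2003). Constraint identification and algorithm stabilization for degenerate nonlinear programs, *Mathematical Programming*, **95**, 137–160.
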